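# Neural Spectrahedra Beyond the $\ell_1$ Penalty: Exact Approximation Thresholds for Training Polynomial Activation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartan and Pilanci showed that a semidefinite program trains two-layer networks with degree two activations to global optimality when the output weights carry an $\ell_1$ penalty. We determine how far this extends to other penalties $\sum_j\phi(|\alpha_j|)$. For every continuous nondecreasing $\phi$ that vanishes only at zero, and every ratio $\gamma=d/m<1$ of input dimension to width, we define an explicit number $\rho_\phi(\gamma)$. Approximating the training problem within any smaller factor is NP-hard, already for the squared loss. Wherever $\rho_\phi$ is finite and continuous, a convex program over the neural spectrahedron attains this factor asymptotically. Convexity of the penalty does not make training tractable: for the ridge penalty the threshold is $m/(m-d)$, and exact training stays NP-hard at every polynomial width. Among all convex or concave penalties, only $\ell_1$ has threshold one.

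## 1 Introduction

We study how the complexity of training a two-layer network depends on its regularizer. Let $\sigma(t)=at^2+bt+c$ have rational coefficients with $a\neq0$. Given data $X\in\mathbb R^{n\times d}$, labels $y\in\mathbb R^n$ and a width $m$, the training problem is

$$
\mathrm{OPT}=\inf_{\|u_j\|_2=1,\ \alpha_j\in\mathbb R}\ \ell\Big(\sum_{j=1}^m\sigma(Xu_j)\alpha_j,\ y\Big)+\beta\sum_{j=1}^m\phi(|\alpha_j|). \tag{1}
$$

The loss $\ell$ is convex and nonnegative. A *penalty* $\phi$ is a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.

Bartan and Pilanci [1] proved that for $\phi(t)=t$ and $m\ge2(d+1)$, problem (1) is equivalent to a semidefinite program (SDP) over a convex body that they call the neural spectrahedron. For $\sigma(t)=t^2$ this case is cubic regularization of all weights. They also proved that weight decay, which corresponds to $\phi(t)=t^{2/3}$, is NP-hard as $\beta\to0$.

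These results suggest that convexity of $\phi$ separates easy problems from hard ones, as it does in linear regression. We show that it does not. Every negative eigenvalue of the learned quadratic form, however small, uses up a neuron. Under a strictly convex penalty that neuron could have lowered the cost by sharing the weight of the others, and deciding whether the waste can be avoided is NP-hard.

Table 1 lists the approximation thresholds that follow from our main theorem.

| Regularizer | $\phi(t)$ | Threshold for $d\le\gamma m$ |
|---|---|---|
| $\ell_1$ [1] | $t$ | $1$ |
| Power, $p>1$ | $t^p$ | $(1-\gamma)^{1-p}$ |
| Ridge, elastic net | $\lambda t+t^2$, $\lambda\ge0$ | $1/(1-\gamma)$ |
| Any convex penalty | | $\sup_{t>0}(1-\gamma)\phi\big(\tfrac t{1-\gamma}\big)/\phi(t)$ |
| Any concave penalty | | $\phi'(0^+)/\phi'(\infty)$ |
| Weight decay, logarithmic, capped $\ell_1$ | $t^{2/3}$, $\log(1+t)$, $\min(t,1)$ | $\infty$ |

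*Table 1. Every factor below the threshold is NP-hard. Every factor above it is achieved by the convex program (3) once $m$ is large.*

### 1.1 Overview of Contributions

- For every penalty and all but countably many ratios $d/m<1$, no polynomial-time algorithm beats the asymptotic guarantee of the neural spectrahedron unless P = NP (Theorem 2.1).
- We give a Neural Decomposition that respects a prescribed cap on the output weights (Lemma 3.2). It yields the matching rounding procedure.
- We characterize the penalties with threshold one (Theorem 5.2). In particular, the cubic exponent of [1] is the only tractable one.
- For $\phi(t)=t^p$ with $p>1$, a width of about $(p-1)d/\varepsilon$ is necessary and sufficient for efficient training to a small relative error $\varepsilon$ (Theorem 6.1).

### 1.2 Prior Work

The closest work is [1], whose lifting and decomposition we use throughout. Rank-one decompositions of that kind go back to Sturm and Zhang [12]. Du and Lee [6] showed that wide quadratic networks have a benign landscape when the output weights are fixed. Doron-Arad and Mossel [5] obtained a complexity dichotomy for deep networks in terms of the activation function.

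For linear regression, hardness with concave penalties was proved by Ge, Jiang and Ye [7] and by Chen et al. [4]. Convex penalties are tractable in that setting, so those results cannot give the convex rows of Table 1. We know of no earlier hardness result for (1) with a convex penalty and $m\ge2(d+1)$.

Our reduction starts from smooth label cover, introduced by Khot [10]. Imposing its constraints as linear equations, and decoding large coordinates by smoothness, is the method of Guruswami, Raghavendra, Saket and Wu [8] and of Briët, Regev and Saket [3]. Lemma 4.3 is a version of their argument. They use it to make random sums nearly Gaussian. We also obtain an $\ell_1$ bound from the regularizer, which makes the sums nearly constant and gives the exact threshold. The related problem of comparing the $\ell_1$ and $\ell_2$ norms on a subspace is studied by Bhattiprolu [2].

Lemma 3.2 is analogous to the Schur–Horn theorem [9], but it must preserve first moments as well as second moments. Rounding a convex envelope is familiar from Shapley–Folkman bounds [13]. Theorem 2.1 has the form of Raghavendra's theorem [11], in which one relaxation is optimal for a whole family of problems.

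### 1.3 Notation

We write $[q]=\{1,\dots,q\}$, $\|\cdot\|_*$ for the nuclear norm and $Z^\dagger$ for the pseudoinverse. A statement containing $\pm$ is made for both signs. To approximate OPT within a factor $R$ is to output a number in $[\mathrm{OPT},R\cdot\mathrm{OPT}]$.

### 1.4 Preliminaries on Semidefinite Lifting and Label Cover

Let $\hat u=(u,1)$, $G=\mathrm{diag}(I_d,-1)$ and $\mathcal K=\{Z\succeq0:\operatorname{tr}(GZ)=0\}$. The *mass* of $Z\in\mathcal K$ is $|Z|=Z_{d+1,d+1}$. A network defines

$$Z_\pm=\sum_{j:\ \pm\alpha_j>0}|\alpha_j|\,\hat u_j\hat u_j^T\in\mathcal K,\qquad |Z_+|+|Z_-|=\|\alpha\|_1 .$$

Its output is a linear function of $\Psi=Z_+-Z_-$, namely

$$f_\Psi(x)=a\,x^TMx+b\,x^T\sum_j\alpha_ju_j+c\operatorname{tr}M,\qquad M=\sum_j\alpha_ju_ju_j^T. \tag{2}$$

Apart from textbook inequalities, we use three published results.

**Neural Decomposition** [1, Section 4]. Every $Z\in\mathcal K$ of rank $r$ equals $\sum_{j=1}^r\alpha_j\hat u_j\hat u_j^T$ with $\alpha_j>0$ and $\|u_j\|_2=1$.

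**S-procedure** [1, Corollary 3.3]. If a symmetric matrix $A$ satisfies $\hat u^TA\hat u\ge0$ for all unit vectors $u$, then $A+\lambda G\succeq0$ for some real $\lambda$.

**Smooth label cover** ([8], in the form stated in [3]). An instance is a regular graph $(V,E)$ with a map $\pi_{e,v}:[q]\to[q']$ for each edge $e$ and endpoint $v$. A labeling $A:V\to[q]$ satisfies $e=vv'$ if $\pi_{e,v}(A(v))=\pi_{e,v'}(A(v'))$.

For every $\zeta>0$ there is an integer $F$ such that for every $\xi>0$ there are $q,q'$ with the following property. It is NP-hard to distinguish *yes instances*, where some labeling satisfies all edges, from *no instances*, where every labeling satisfies at most a $\zeta$ fraction. This holds on instances in which

- every fiber of every $\pi_{e,v}$ has at most $F$ elements, and
- for each $v$ and labels $l\ne l'$, at most a $\xi$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(l)=\pi_{e,v}(l')$.

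### 1.5 Paper Organization

Section 2 defines the threshold and states the main theorem. Sections 3 and 4 prove its two halves. Section 5 evaluates the threshold, and Section 6 treats polynomially large widths. Two supporting lemmas are proved in the appendix.

## 2 Lifted Relaxation for General Regularizers

For $0<w\le\infty$, let $\phi_w$ be the largest convex function below $\phi$ on $[0,w]$, or on $[0,\infty)$ when $w=\infty$. It is continuous and nondecreasing, and $\phi_w\ge\phi_\infty$. The function $k\mapsto k\phi_w(t/k)$ is convex and nonincreasing. For finite $w$, each point of the graph of $\phi_w$ is a convex combination of two points of the graph of $\phi$, so $\phi_w(t)>0$ for $t>0$.

We relax (1) to the convex program

$$
\mathrm{CVX}=\inf_{Z_\pm\in\mathcal K}\ \ell\big(f_{Z_+-Z_-}(X),y\big)+\beta m\,\phi_\infty\Big(\frac{|Z_+|+|Z_-|}{m}\Big). \tag{3}
$$

This is the SDP of [1] with a scalar convex function applied to its regularization term. Jensen's inequality gives $\mathrm{CVX}\le\mathrm{OPT}$.

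The relaxation is weakest when $M$ has a flat spectrum. Suppose that $M$ has $\theta_+m$ equal positive eigenvalues of total size $t_+m$, and $\theta_-m$ equal negative eigenvalues of total size $t_-m$. The following definition records the cost per neuron of realizing such a matrix, when a fraction $k_\pm$ of the neurons has each sign.

**Definition 1 (Rounding gap).** For $t_\pm,\theta_\pm>0$ with $\theta_++\theta_-<1$, put $w_\pm=t_\pm/\theta_\pm$ and

$$
C(t,\theta)=\min_{k_\pm\ge\theta_\pm,\ k_++k_-\le1}\ k_+\phi_{w_+}\Big(\frac{t_+}{k_+}\Big)+k_-\phi_{w_-}\Big(\frac{t_-}{k_-}\Big)>0 .
$$

For $0<\gamma<1$, define

$$
\rho_\phi(\gamma)=\sup_{t_\pm,\theta_\pm>0,\ \theta_++\theta_-<\gamma}\ \frac{C(t,\theta)}{\phi_\infty(t_++t_-)}\in[1,\infty].
$$

**Theorem 2.1 (Optimality of the neural spectrahedron).** *Fix $\sigma$, a penalty $\phi$, $\beta>0$ and $\gamma\in(0,1)$. Consider the instances of (1) with $d\le\gamma m$.*

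*(a) If $\gamma<\gamma'<1$ and $\rho_\phi(\gamma')<\infty$, then*
$$\mathrm{CVX}\le\mathrm{OPT}\le(1+o(1))\,\rho_\phi(\gamma')\,\mathrm{CVX}$$
*as $m\to\infty$, uniformly over the data and the loss.*

*(b) For the squared loss and every $1\le R<\rho_\phi(\gamma)$, it is NP-hard to approximate OPT within a factor $R$.*

Since $\rho_\phi$ is nondecreasing, the two bounds meet at all but countably many $\gamma$. For the penalties in Table 1 they meet at every $\gamma$. The proof occupies the next two sections. We first record a growth estimate.

**Lemma 2.2.** *If $0<\theta<\gamma$, $t>0$ and $\rho_\phi(\gamma)<\infty$, then*
$$(1-\theta)\,\phi_\infty\Big(\frac t{1-\theta}\Big)\le\rho_\phi(\gamma)\,\phi_\infty(t).$$

*Proof.* In Definition 1 take $t_+=t$, $\theta_-=\theta$ and $\theta_+<\gamma-\theta$. Every feasible $k_+$ is at most $1-\theta$, so $C$ is at least the left side. Now let $t_-\to0$. ∎

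## 3 Balanced Neural Decomposition

To prove Theorem 2.1(a), we turn a feasible point of (3) into a network with the same outputs and controlled weights. The first step is a consequence of complementary slackness, proved in the appendix.

**Lemma 3.1.** *Every pair $Z_\pm\in\mathcal K$ can be replaced by a pair with the same difference, no larger total mass, and $\operatorname{rank}Z_++\operatorname{rank}Z_-\le d+2$.*

The second step redistributes weight among neurons of one sign.

**Lemma 3.2 (Balanced Neural Decomposition).** *Let $Z\in\mathcal K$ have rank $r$ and mass $T$, and let $w>0$. Then $Z$ is a sum of at most $\max\{r,\ T/w+2\}$ terms $\alpha\hat u\hat u^T$ with $\|u\|_2=1$ and $0<\alpha\le w$.*

*Proof.* We use induction on $\lfloor T/w\rfloor$. Take a Neural Decomposition $Z=\sum_{j\le r}\alpha_j\hat u_j\hat u_j^T$. Its vectors $\hat u_j$ are linearly independent.

If all $\alpha_j\le w$, we are done. This covers $T<w$. If $r\le2$, split term $j$ into $\lceil\alpha_j/w\rceil$ equal parts.

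If all $\alpha_j>w$, then $r<T/w$. Subtract $w\hat u_1\hat u_1^T$ and apply induction. This gives at most $1+\max\{r,T/w+1\}=T/w+2$ terms.

In the remaining case $r\ge3$, and we may assume $\alpha_1\le w<\alpha_2$. The affine plane through $u_1,u_2,u_3$ meets the unit sphere in a circle. For $u$ on this circle, $\hat u$ lies in the range of $Z$, so
$$h(u)=1/(\hat u^TZ^\dagger\hat u)$$
is continuous there. Linear independence gives $h(u_j)=\alpha_j$. Hence $h(u)=w$ at some point $u$ of the circle.

Then $v=\sqrt w\,(Z^\dagger)^{1/2}\hat u$ is a unit vector in the range of $Z$, and
$$Z-w\hat u\hat u^T=Z^{1/2}(I-vv^T)Z^{1/2}.$$
This matrix lies in $\mathcal K$ and has rank $r-1$ and mass $T-w$. Induction gives at most $1+\max\{r-1,T/w+1\}$ terms. ∎

### 3.1 Rounding Procedure

*Proof of Theorem 2.1(a).* Write $\rho=\rho_\phi(\gamma')$. Take a feasible point of (3) and apply Lemma 3.1. Let $r_\pm$ be the ranks and $T_\pm$ the masses. If a mass is zero, we use no neurons for that sign and replace the mass below by a positive number tending to zero.

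Put $m_1=m-m^{2/3}$, $\eta=(\gamma'-\gamma)/3$ and
$$t_\pm=T_\pm/m_1,\qquad\theta_\pm=r_\pm/m_1+\eta .$$
For large $m$ we have $\theta_++\theta_-<\gamma'$. Let $k_\pm$ attain $C(t,\theta)$.

Fix one sign and drop its subscript. With $w=t/\theta$ we have $T/w=r+\eta m_1$. Choose levels $0\le s_1\le s_2\le w$ and real counts $n_1,n_2\ge0$ with

$$n_1+n_2=km_1,\qquad n_1s_1+n_2s_2=T,\qquad n_1\phi(s_1)+n_2\phi(s_2)=m_1k\,\phi_w(t/k).$$

Discard a level if it is zero or its count is below $\sqrt m$. Such a level has mass at most $\sqrt m\,w=O(T/\sqrt m)$, so at most one is discarded. Multiplying the other count by $1+O(m^{-1/2})$ restores the mass $T$. If only one level remains, call it $s_2$ and set $n_1=0$.

Apply Lemma 3.2 with cap $s_2$. Since $T/s_2\ge r$, it produces at most $T/s_2+2$ neurons. Keep $\lceil n_2\rceil+2$ of them, or all of them if there are fewer. At most $T/s_2-n_2=n_1s_1/s_2\le n_1$ neurons are left over, and their mass is at most $n_1s_1$. If there are any, Lemma 3.2 with cap $s_1$ replaces them by at most $n_1+2$ neurons.

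Each surviving count is at least $\sqrt m$ and has been exceeded by at most $3$. Since $\phi$ is nondecreasing, this sign uses at most $km_1+O(\sqrt m)$ neurons, with penalty at most $(1+O(m^{-1/2}))\,m_1k\phi_w(t/k)$.

For large $m$, the two signs together use at most $m$ neurons. The remaining neurons get weight zero. With $T=T_++T_-$, the total penalty is at most
$$(1+o(1))\,m_1C(t,\theta)\le(1+o(1))\,\rho\,m_1\phi_\infty(T/m_1).$$

Finally, $g(x)=x\phi_\infty(T/x)$ is convex, and Lemma 2.2 gives $g((1-\gamma)m)\le\rho\,g(m)$. Therefore $g(m_1)\le(1+\rho m^{-1/3}/\gamma)\,g(m)$ for large $m$. The outputs, and hence the nonnegative loss, have not changed. This proves (a). ∎

The procedure is constructive once the scalar envelopes of $\phi$ are known. Each step of Lemma 3.2 needs one Neural Decomposition and at most one intersection of a circle with a conic.

## 4 Improving on the Relaxation is NP-Hard

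The core of Theorem 2.1(b) is a statement about spectra that does not mention $\phi$. It says that it is hard to tell whether the data can be fitted with eigenvalues of a convenient size, or only with a prescribed number of eigenvalues of each sign. Throughout this section the loss is the squared loss.

**Proposition 4.1 (Hardness of avoiding a flat spectrum).** *Fix $\theta_\pm,w_\pm,B>0$, $\varepsilon\in(0,1)$ and a rational $H\ge2\max(w_+,w_-)$. There is a polynomial-time reduction from smooth label cover that outputs an integer $m$, larger than any prescribed constant, a rational $\tau$, and a data set of dimension $d$, where*
$$(\theta_++\theta_-)m\le d\le(1+\varepsilon)(\theta_++\theta_-)m.$$
*It has the following properties.*

*(Yes) Some diagonal $M$ with entries in $H\mathbb Z$ has trace $\tau$, satisfies $\|M\|_*\le(1+\varepsilon)(\theta_+w_++\theta_-w_-)m$, and gives a function $a\,x^TMx$ of loss at most $\varepsilon m$.*

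*(No) Let $f$ be a polynomial of degree at most two, with quadratic part $a\,x^TMx$ and loss at most $Bm$. Then $\pm M$ has at least $\theta_\pm m/3$ eigenvalues that are at least $w_\pm$. If also $\|M\|_*\le Bm$, it has at least $\theta_\pm m$ such eigenvalues.*

### 4.1 From Spectra to Networks

**Lemma 4.2.** *Suppose a network has $m_+$ positive output weights, and its matrix $M$ in (2) has $r\ge1$ eigenvalues that are at least $w>0$. Then $m_+\ge r$ and*
$$\sum_{\alpha_j>0}\phi(\alpha_j)\ge m_+\,\phi_w(rw/m_+).$$

*Proof.* We claim that $\sum_{\alpha_j>0}\min(\alpha_j,w)\ge rw$. Let $h$ be the number of weights above $w$. The claim is clear if $h\ge r$. Otherwise, the span of the $r$ eigenvectors contains a subspace of dimension $r-h$ orthogonal to these $h$ neurons. The trace of $M$ on that subspace is at least $(r-h)w$ and at most $\sum_{0<\alpha_j\le w}\alpha_j$. This proves the claim, and with it $m_+\ge r$.

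Now use $\phi(\alpha_j)\ge\phi_w(\min(\alpha_j,w))$, Jensen's inequality and the monotonicity of $\phi_w$. ∎

*Proof of Theorem 2.1(b).* Suppose first that $\phi_\infty\not\equiv0$, so that $\phi_\infty$ tends to infinity. Choose $t_\pm,\theta_\pm$ with $\theta_++\theta_-<\gamma$ and
$$C:=C(t,\theta)>R\,\phi_\infty(t_++t_-).$$
Put $w_\pm=t_\pm/\theta_\pm$, and choose $B\ge\beta C$ with $\phi_\infty(B)>C$.

By the definition and continuity of $\phi_\infty$, there are rationals $s_1,\dots,s_g\ge0$ whose mean $\bar s$ exceeds $t_++t_-$ and whose mean penalty $\bar\phi$ is below $C/R$. Repeating the list, we may assume $H:=2g\bar s\ge2\max(w_+,w_-)$. Choose $\varepsilon$ so that
$$(1+\varepsilon)(t_++t_-)\le\bar s,\qquad(1+\varepsilon)(\theta_++\theta_-)\le\gamma,\qquad\beta\bar\phi+\varepsilon<\beta C/R .$$
Apply Proposition 4.1, add $c\tau$ to every label, and use width $m$. Then $d\le\gamma m$.

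*Yes instances.* A *bundle* on coordinate $i$ consists of $2g$ neurons: each weight $s_k$ is placed once on $e_i$ and once on $-e_i$. A bundle adds $He_ie_i^T$ to $M$ and nothing to the linear term of (2).

The matrix of the proposition is realized by $\|M\|_*/H\le m/(2g)$ bundles with suitable signs. This network has at most $m$ neurons and computes $a\,x^TMx+c\tau$. Hence $\mathrm{OPT}\le(\beta\bar\phi+\varepsilon)m$.

*No instances.* Suppose a network has objective value below $\beta Cm$. Its loss is at most $Bm$. Jensen's inequality gives $\phi_\infty(\|\alpha\|_1/m)<C$, so $\|M\|_*\le\|\alpha\|_1\le Bm$.

The proposition, applied to the output minus $c\tau$, gives at least $\theta_\pm m$ eigenvalues of $\pm M$ that are at least $w_\pm$. Apply Lemma 4.2 to both signs, and let $k_\pm$ be the fractions of positive and negative weights. The penalty is then at least $mC(t,\theta)$, a contradiction. Thus $\mathrm{OPT}\ge\beta Cm$, and the two cases differ by a factor greater than $R$.

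Now suppose that $\phi_\infty\equiv0$. Take $t_\pm=\theta_\pm=\gamma/4$, $C=C(t/3,\theta/3)>0$ and $B=\beta C$. The list $s_1,\dots,s_g$ exists for every $R$, and the yes case is unchanged. In the no case, the bound of $\theta_\pm m/3$ eigenvalues needs no control of $\|M\|_*$, and it again forces a penalty of at least $mC$. ∎

### 4.2 Design of the Data Matrix

It remains to prove Proposition 4.1. For $z\in\mathbb R^q$ and a map $\pi$, let $\pi z$ be the vector of sums of $z$ over the fibers of $\pi$. The next lemma is proved in the appendix.

**Lemma 4.3.** *For every $K\ge1$ and $\delta\in(0,1)$, the parameters of smooth label cover can be chosen so that the following holds in every no instance. Suppose vectors $z_v\in\mathbb R^q$ satisfy $\mathbb E_v\|z_v\|_2^2\le K$, and $\|\pi_{e,v}z_v-\pi_{e,v'}z_{v'}\|_\infty\le\delta/4$ on every edge $e=vv'$. Then $\|z_v\|_\infty\le\delta$ for at least a $1-\delta$ fraction of the vertices.*

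**Constants.** Put $\eta=\varepsilon/10$ and $\mu=\eta\min(w_+,w_-)/H$. We make the following choices in order.

1. Rationals $\nu_\pm\in(0,1)$ with a common denominator $N$ and $(1+2\eta)w_\pm\le\nu_\pm H\le(1+3\eta)w_\pm$.
2. A number $\kappa>0$ with $2\kappa H\le\eta(\theta_+w_++\theta_-w_-)$ and $2\kappa a^2H^2\le\varepsilon$.
3. The number $K=1+2B/(\kappa a^2H^2)+2B/(\kappa H)$.
4. A number $\delta>0$ with $\delta+\delta K/\mu^2\le\eta/2$ and $(1-\delta)(\frac12-2\delta/\mu)\ge\frac13$.
5. Label cover parameters from Lemma 4.3, and finally a large integer $D$.

Given an instance, set $m=DN^q|V|$ and $\Gamma=\lfloor\sqrt{\kappa DN^q}\rfloor$. For large $D$,
$$\kappa m/2\le\Gamma^2|V|\le\kappa m. \tag{4}$$

**Coordinates.** There is a *label coordinate* $(v,l,s)$ for each $v\in V$, $l\in[q]$ and sign $s$.

Let $\mathcal S_s$ be a list of $N^q$ subsets of $[q]$, with repetitions, such that a uniformly random member contains each label independently with probability $\nu_s$. For each $v$, $s$ and $S\in\mathcal S_s$, create $\lceil(1+\eta)\theta_sD\rceil$ *main coordinates*. We write $(v_i,s_i,S_i)$ for the triple of main coordinate $i$.

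For large $D$, the number of main coordinates of sign $s$ lies between $(1+\eta)\theta_sm$ and $(1+2\eta)\theta_sm$. There are only $2q|V|$ label coordinates, so $d$ satisfies the stated bounds.

**Samples.** Let $\Delta$ be diagonal, with entry $1$ on main coordinates and $1/\Gamma$ on label coordinates. For a set $J$ of coordinates and a number $h$, the *test* $(J,h)$ consists of all samples $\Delta x$ with $x\in\{0,\pm1\}^d$ of support exactly $J$. Each has label $ah$. We include $m^4$ copies of each of the following *strict* tests.

- (T0) $J=\emptyset$, with $h=0$.
- (T1) For each $v,l$: $J=\{(v,l,+),(v,l,-)\}$, with $h=0$.
- (T2) For each $v$: $J=\{(v,l,+):l\in[q]\}$, with $h=H$.
- (T3) For each edge $e=vv'$ and $k\in[q']$: $J=\{(v,l,+):\pi_{e,v}(l)=k\}\cup\{(v',l,-):\pi_{e,v'}(l)=k\}$, with $h=0$.
- (T4) For each main coordinate $i$: $J_i=\{i\}\cup\{(v_i,l,-s_i):l\in S_i\}$, with $h=0$.
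- (T5) For distinct main coordinates $i,j$ of the same sign $s$: $J=J_i\cup\{j\}\cup\{(v_j,l,s):l\notin S_j\}$, with $h=sH$.

We also include $\Gamma^2$ copies of each *soft* test $(\{(v,l,+)\},0)$. Every $J$ has at most $2q+2$ elements, so the data set has polynomial size.

### 4.3 Hardness Proof

*Proof of Proposition 4.1. Yes instances.* Let $A$ satisfy all edges. Let $M$ be diagonal, with entry $s\Gamma^2H$ at $(v,A(v),s)$, entry $s_iH$ at each main coordinate $i$ with $A(v_i)\in S_i$, and zeros elsewhere.

Every strict test has zero residual. By (4), the soft tests contribute a loss of $2\Gamma^2|V|a^2H^2\le\varepsilon m$.

Exactly a $\nu_s$ fraction of the main coordinates of sign $s$ is nonzero. So $\tau=\operatorname{tr}M$ does not depend on $A$, and the reduction can compute it. Moreover,
$$\|M\|_*\le(1+2\eta)(1+3\eta)(\theta_+w_++\theta_-w_-)m+2\kappa Hm\le(1+\varepsilon)(\theta_+w_++\theta_-w_-)m .$$

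*No instances.* Let $f$ have loss at most $Bm$. Implied constants below depend neither on $D$ nor on the instance. Since $m\ge D$, all error terms can be made small by the choice of $D$.

Every strict sample has residual $O(m^{-3/2})$. In particular, $f(0)=O(m^{-3/2})$. Put $\widetilde M=\Delta M\Delta$. Averaging the residuals of a strict test $(J,h)$ against $1$ and against $x_ix_j$ gives
$$\sum_{i\in J}\widetilde M_{ii}=h+O(m^{-3/2}),\qquad\widetilde M_{ij}=O(m^{-3/2})\quad\text{for distinct }i,j\in J.$$

Define $z_{v,l}$ so that $Hz_{v,l}$ is the diagonal entry of $\widetilde M$ at $(v,l,+)$. Up to errors $O(m^{-3/2})$, tests (T1)–(T5) give
$$\sum_lz_{v,l}=1,\qquad\pi_{e,v}z_v=\pi_{e,v'}z_{v'},\qquad s_iM_{ii}=H\sum_{l\in S_i}z_{v_i,l},\qquad M_{ij}=0, \tag{5}$$
where $i,j$ are distinct main coordinates of the same sign.

The two samples of a soft test have loss at least
$$2(aHz_{v,l}+f(0))^2\ge a^2H^2z_{v,l}^2-2f(0)^2.$$
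Summing and using (4) gives $\mathbb E_v\|z_v\|_2^2\le K$. By Lemma 4.3, at least a $1-\delta$ fraction of the vertices are *flat*, meaning $\|z_v\|_\infty\le\delta$.

Fix a sign $s$. For uniformly random $S\in\mathcal S_s$, let $Y_v=\sum_{l\in S}z_{v,l}$. This is a sum of independent variables, with mean $\nu_s+O(m^{-3/2})$ and variance $\varsigma_v^2\le\|z_v\|_2^2$. Call a main coordinate $(v,s,S)$ *good* if $Y_v\ge\mathbb EY_v-\mu$ at $S$.

Consider the principal submatrix of $sM$ on the good coordinates of sign $s$. By (5), its diagonal entries are at least $(1+\eta)w_s-O(m^{-3/2})$. The absolute values of the off-diagonal entries in a row sum to $O(m^{-1/2})$. For large $D$ the submatrix is therefore $\succeq w_sI$. By interlacing, it suffices to count good coordinates.

Let $v$ be flat. If $\varsigma_v\le\mu/2$, Chebyshev's inequality shows that at least $3/4$ of its coordinates of sign $s$ are good. Suppose instead that $\varsigma_v>\mu/2$. The centered summands of $Y_v$ are bounded by $\delta$, so the Berry–Esseen inequality gives
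$$\Pr[Y_v\ge\mathbb EY_v]\ge\tfrac12-\delta/\varsigma_v\ge\tfrac12-2\delta/\mu .$$
By the choice of $\delta$, at least a third of all main coordinates of sign $s$ are good. This proves the first assertion.

Finally, suppose also that $\|M\|_*\le Bm$. Since $\sum_i|M_{ii}|\le\|M\|_*$, inequality (4) gives
$$\mathbb E_v\|z_v\|_1\le\frac{Bm}{\Gamma^2H|V|}\le K.$$
A flat vertex has $\varsigma_v^2\le\delta\|z_v\|_1$. By Chebyshev's inequality, the fraction of coordinates of sign $s$ that are not good is at most $\delta+\delta K/\mu^2\le\eta/2$. So at least $(1-\eta/2)(1+\eta)\theta_sm\ge\theta_sm$ are good. ∎

This completes the proof of Theorem 2.1.

## 5 Which Regularizers Are Tractable

We now evaluate the threshold. The next theorem gives every row of Table 1.

**Theorem 5.1 (Convex and concave penalties).** *If $\phi$ is convex, then*
$$\rho_\phi(\gamma)=\sup_{t>0}\frac{(1-\gamma)\,\phi(t/(1-\gamma))}{\phi(t)}.$$
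*If $\phi$ is concave, then $\rho_\phi(\gamma)=\phi'(0^+)/\phi'(\infty)$, where these slopes are the limits of $\phi(t)/t$ at $0$ and at $\infty$.*

*Proof.* For convex $\phi$ all envelopes equal $\phi$. The lower bound is Lemma 2.2 with $\theta\to\gamma$. For the upper bound, put $t=t_++t_-$ and take $k_\pm=\theta_\pm+(1-\gamma)t_\pm/t$. Then
$$k_\pm\phi(t_\pm/k_\pm)\le(1-\gamma)\frac{t_\pm}t\,\phi\Big(\frac t{1-\gamma}\Big),$$
and we add the two inequalities.

For concave $\phi$ we have $\phi_w(t)=t\phi(w)/w$ and $\phi_\infty(t)=\phi'(\infty)t$. So $C(t,\theta)=\sum_\pm t_\pm\phi(w_\pm)/w_\pm$, and the supremum is approached as $w_\pm\to0$. ∎

Call $\phi$ *essentially linear* if there are $\lambda>0$ and $L\ge1$ such that $\phi(t)\ge\lambda t$ for all $t$, with equality somewhere in every interval $[w/L,w]$. For such a penalty, (3) is exactly the SDP of [1] with coefficient $\beta\lambda$. A convex or concave penalty is essentially linear only if it is linear, because $\phi(t)/t$ is then monotone.

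**Theorem 5.2 (Dichotomy).** *We have $\rho_\phi(\gamma)=1$ for some $\gamma>0$ if and only if $\phi$ is essentially linear. For every other penalty and every $\gamma\in(0,1)$, training with $d\le\gamma m$ is NP-hard to approximate within some constant factor greater than one.*

*Proof.* If $\phi$ is essentially linear, then $\phi_\infty(t)=\lambda t$, and $\phi_w(t)=\lambda t$ for $t\le w/L$. For $\gamma<1/L$, the choice $k_\pm=L\theta_\pm$ shows that $\rho_\phi(\gamma)=1$.

Conversely, let $\rho_\phi(\gamma)=1$. The function $\phi_\infty(t)/t$ is nondecreasing. By Lemma 2.2, it does not increase when $t$ is divided by $1-\gamma/2$. So it is a constant $\lambda$, which is positive because $C>0$. In particular, $\phi(t)\ge\lambda t$.

Given $w>0$, take $\theta_\pm=\gamma/3$ and $t_\pm=\gamma w/3$. The equality $C(t,\theta)=\lambda(t_++t_-)$ forces $\phi_w(s)=\lambda s$ at $s=t_+/k_+\ge\gamma w/3$. Writing this point as a convex combination of points of the graph of $\phi$ shows that $\phi(t)=\lambda t$ for some $t\in[s,w]$. So $L=3/\gamma$ works.

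The last assertion follows from Theorem 2.1(b). ∎

**Corollary 5.3 (The cubic exponent is isolated).** *Let $\sigma(t)=t^2$. Remove the norm constraint and use the regularizer $\beta\sum_j(\|u_j\|_2^k+|\alpha_j|^k)$ with fixed $k,\beta>0$. For $d\le\gamma m$, the approximation threshold is $\infty$ if $k<3$, is $1$ if $k=3$, and is $(1-\gamma)^{1-k/3}$ if $k>3$.*

*Proof.* We rescale each neuron as in [1]. A neuron with $|\alpha|\|u\|_2^2=t$ has least cost
$$\inf_{s>0}\big(s^k+(t/s^2)^k\big)=(2^{1/3}+2^{-2/3})\,t^{k/3}.$$
Now apply Theorems 2.1 and 5.1. ∎

The case $k=2$ strengthens [1, Theorem 6.1], which concerns exact optimization as $\beta\to0$, to every constant factor at every fixed $\beta>0$.

## 6 Polynomially Wide Networks

For $\phi(t)=t^p$ with $p>1$, the threshold tends to one as $d/m\to0$. We now show that its first-order term remains exact when the width is much larger than linear in $d$.

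**Theorem 6.1 (Accuracy versus width).** *Let $\phi(t)=t^p$ with $p>1$, and fix $\sigma$ and $\beta>0$.*

*(a) If $m>d+2$, then $\mathrm{OPT}\le\big(1-\frac{d+2}m\big)^{1-p}\,\mathrm{CVX}$.*

*(b) Let $m(d)\ge d$ be an integer polynomial and let $0<\lambda<p-1$. For the squared loss at width $m=m(d)$, it is NP-hard to approximate OPT within $1+\lambda d/m$.*

*Proof.* (a) Lemma 3.1 and Neural Decomposition turn a feasible point of (3) into at most $d+2$ neurons, of total absolute weight $T$. Split each into the fewest equal parts of size at most $s=T/(m-d-2)$. This gives at most $m$ neurons and a penalty of at most $Ts^{p-1}$. The corresponding term in (3) is at least $T^p/m^{p-1}$.

(b) Apply Proposition 4.1 with a small rational $\varepsilon$ and
$$\theta_-=1,\qquad\theta_+=w_\pm=\varepsilon,\qquad H=2,\qquad B=6\max(1,\beta p).$$
Call its integer $m_0$. Add a new coordinate, numbered $0$, on which the old samples vanish. The dimension now satisfies $m_0\le d\le(1+\varepsilon)^2m_0+1$.

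Let $m=m(d)$, and let $\Lambda$ be the largest even integer not exceeding $m-4\varepsilon m_0$. Add $m^2$ copies of the samples $\pm e_0$ with label $a\Lambda$, and of the sample $0$ with label $0$. Then add $c(\tau+\Lambda)$ to all labels.

In a yes instance, the matrix of the proposition has nuclear norm at most $4\varepsilon m_0$. Extend it by the diagonal entry $\Lambda$, and realize it by pairs of neurons $\pm e_i$ with weights of absolute value one. This gives $\mathrm{OPT}\le\beta m+\varepsilon m_0$.

In a no instance, consider a network with objective value at most $\beta(m+(p-1)m_0)$. The new samples have residual $O(m^{-1/2})$. For large $m_0$ this gives $M_{00}\ge\Lambda-1\ge m-5\varepsilon m_0$.

Let $m_+$ be the number of positive weights. Their sum is at least $M_{00}$. Summing $t^p\ge pt-(p-1)$ over them gives
$$\sum_j|\alpha_j|^p\ge m-5p\varepsilon m_0+(p-1)(m-m_+). \tag{6}$$
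It follows that the loss is at most $Bm_0$.

Summing the same inequality over all $|\alpha_j|$ gives $\|\alpha\|_1\le m+m_0$. So the submatrix $M'$ on the old coordinates satisfies
$$\|M'\|_*\le\|M\|_*-M_{00}\le Bm_0.$$
By the proposition, $M'$ has at least $m_0$ negative eigenvalues. Therefore $m-m_+\ge m_0$, and (6) yields
$$\mathrm{OPT}\ge\beta\big(m+(p-1-5p\varepsilon)m_0\big).$$
This bound also holds if no network has the assumed objective value.

The ratio between the two cases is at least $1+(p-1-O(\varepsilon))d/m$, which exceeds $1+\lambda d/m$ for small $\varepsilon$. ∎

## 7 Discussion

The exactness theorem of [1] cannot be extended, at any linear width, to a penalty that is not essentially $\ell_1$, unless P = NP. The relaxation behind it extends much further. Combined with a balanced decomposition, it has the best possible worst-case ratio for every penalty considered here, at almost every ratio of dimension to width.

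Our lower bounds concern worst-case data and the squared loss. At a jump of $\rho_\phi$, Theorem 2.1 only places the threshold between the two one-sided limits. We have not treated penalties that couple different neurons, non-Euclidean constraints on the first layer, or vector outputs.

## A Proofs

*Proof of Lemma 3.1.* For $\Psi\in\mathcal K-\mathcal K$, let $\|\Psi\|$ be the least value of $|Z_+|+|Z_-|$ over representations $\Psi=Z_+-Z_-$. Since $\operatorname{tr}Z=2|Z|$ on $\mathcal K$, the minimum is attained and defines a norm. Take a minimizing pair.

By the Hahn–Banach theorem there is a symmetric $Q$ with $\langle Q,\Psi\rangle=\|\Psi\|$ and $|\hat u^TQ\hat u|\le1$ for all unit vectors $u$. Let $P=e_{d+1}e_{d+1}^T$. The S-procedure gives $\lambda_\pm$ such that
$$S_\pm=P\mp Q+\lambda_\pm G\succeq0 .$$
We have
$$\langle S_+,Z_+\rangle+\langle S_-,Z_-\rangle=|Z_+|+|Z_-|-\langle Q,\Psi\rangle=0.$$
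Both terms are nonnegative, so both vanish, and $\operatorname{rank}Z_\pm\le d+1-\operatorname{rank}S_\pm$.

Now $S_++S_-=2P+(\lambda_++\lambda_-)G$. If $\lambda_++\lambda_-\ne0$, this matrix has rank at least $d$. Then $\operatorname{rank}Z_++\operatorname{rank}Z_-\le2(d+1)-d=d+2$.

Otherwise both $S_\pm$ are nonnegative multiples of $P$, and one of them is nonzero. The corresponding $Z$ has mass zero and so vanishes. The other has rank at most $d+1$. ∎

*Proof of Lemma 4.3.* Put $K'=4K/\delta$ and $\zeta=\frac\delta4\big(\frac{\delta^2}{16K'}\big)^2$. Let $F$ be the fiber bound for this $\zeta$, and put $\xi=\frac{\delta}{8K'^2}\big(\frac\delta{4F}\big)^4$.

Call an incident pair $(v,e)$ *clean* if $\|z_v\|_2^2\le K'$ and no fiber of $\pi_{e,v}$ contains two labels with $|z_{v,l}|>\delta/(4F)$. At a clean pair, each nonempty fiber has a sum within $\delta/4$ of its entry of largest absolute value.

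By Markov's inequality, the norm condition fails for at most a $\delta/4$ fraction of the vertices. When it holds, at most $K'(4F/\delta)^2$ labels satisfy $|z_{v,l}|>\delta/(4F)$. By a union bound, two of them share a fiber for at most a $\delta/8$ fraction of the edges at $v$. The graph is regular, so a random incident pair fails to be clean with probability at most $3\delta/8$.

Suppose that more than a $\delta$ fraction of the vertices have $\|z_v\|_\infty>\delta$. Then more than a $\delta/4$ fraction of the oriented edges $e=(v,v')$ start at such a vertex and are clean at both ends.

On such an edge, let $l$ maximize $|z_{v,l}|$, and let $k=\pi_{e,v}(l)$. Then $|(\pi_{e,v}z_v)_k|\ge3\delta/4$, and so $|(\pi_{e,v'}z_{v'})_k|\ge\delta/2$. Hence some $l'$ with $\pi_{e,v'}(l')=k$ has $|z_{v',l'}|\ge\delta/4$.

Label each vertex independently and uniformly from $\{l:|z_{v,l}|\ge\delta/4\}$, or arbitrarily if this set is empty. At a clean endpoint the set has at most $16K'/\delta^2$ elements. The expected fraction of satisfied edges therefore exceeds $\zeta$, which is impossible in a no instance. ∎
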